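# Design of experiments for metamodels with interactions of all orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sensitivity analysis, a metamodel is usually fitted on points drawn from the law that defines the Hoeffding decomposition. We ask whether this is optimal in the sparse ANOVA model of Huet and Taupin, where interactions of every order are allowed. We show that the design then changes the exponent of the minimax rate. We determine the best exponent over all sequential designs, through an extremal problem involving a single input variable. Sampling from the input law attains it if and only if an explicit function of the kernel is constant. This condition fails for the Brownian, Matérn and Gaussian kernels of Huet and Taupin, so that Monte Carlo and Latin hypercube samples lose a power of $n$. The best exponent is always attained by a mixture of product laws, and in general the mixture cannot be replaced by a law with i.i.d. coordinates.

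**Résumé.** Pour un modèle ANOVA parcimonieux comportant des interactions de tout ordre, le plan d'expérience modifie l'exposant de la vitesse minimax. Nous calculons l'exposant optimal parmi tous les plans séquentiels et caractérisons les noyaux pour lesquels la loi des entrées l'atteint.

## 1. Introduction

An unknown function $m$ of $d$ inputs is observed with Gaussian errors:
$$Y_i=m(\mathbf X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $\sigma>0$ and the $\varepsilon_i$ are independent $\mathcal N(0,1)$ variables. The uncertainty on the inputs is described by a known product law $P_{\mathbf X}$. This law defines the Hoeffding decomposition $m=m_0+\sum_v m_v$, the Sobol indices, and the norm in which a metamodel is assessed.

Huet and Taupin [11] construct a sparse metamodel in the ANOVA reproducing kernel Hilbert space (RKHS) of Durrande et al. [6]. Their setting combines two features. All the $2^d-1$ groups $v$ are candidates, whatever their order. Also, the intended application is to experiments on a model, where the points $\mathbf X_i$ can be chosen. They use $P_{\mathbf X}$ as the sampling law, with an i.i.d. sample in the theory and a Latin hypercube in the simulations. Can another design give a better rate of convergence?

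Known results suggest that it cannot. For Hölder classes in fixed dimension, Castro et al. [3] show that no sequential design improves on the rate of uniform sampling. In Efromovich [7], the design acts on the constant only. In [11], each group costs the univariate rate, up to a power of $\log n$. However, this power grows with $|v|$, and groups of order up to a multiple of $\log n$ cannot be neglected.

Rates for ANOVA and sparse additive models are given by Lin [15], Raskutti et al. [20] and Tan and Zhang [22]. Kamari et al. [12] extend [11] to non-Gaussian errors. None of these works optimizes the design. Pathak et al. [18] express the minimax risk over an ellipsoid, for a given random design, by a variational problem on the whole parameter space. Donoho [5] relates such risks to moduli of continuity.

Classical design theory (Elfving [8], Kiefer and Wolfowitz [13]) concerns a fixed linear model, as does optimal weighted least squares (Cohen and Migliorati [4]). For a tensor product model, products of optimal marginal designs are optimal for the usual criteria (Schwabe [21]).

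In information-based complexity, the equation $\sum_\ell\omega_\ell^p=1$, which appears below, gives the dimension-free exponent of tensor product problems when arbitrary linear functionals are observed exactly (Novak and Woźniakowski [17, Section 5.2]). Plaskota and Siedlecki [23] obtain upper bounds on the exponent when such functionals are observed with noise.

### Our contributions

We compute the exponent of the minimax rate over all sequential designs, and over the designs with a prescribed sampling law (Theorem 3.1). We give an equivalence theorem that decides whether a sampling law is optimal (Theorem 3.3). It shows that $P_{\mathbf X}$ is suboptimal by a power of $n$ for each of the three kernels used in [11]. For a quadratic kernel, the design improves the rate from $n^{-3/4}$ to $n^{-1}$, up to factors $n^{o(1)}$. We also give an example where no law with i.i.d. coordinates is optimal, in contrast with the classical theory. To our knowledge these results are new.

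The proof compares real and complex interpolation [2] along tensor powers. This device has recently been used in quantum information theory, by Li et al. [14] and in [24], and we claim no novelty for it.

Section 2 describes the model and Section 3 states the results. The design and the estimator are constructed in Section 4, and Section 5 gives examples. The argument is outlined in Section 6 and carried out in Section 7.

## 2. Meta-modelling

### 2.1. RKHS construction

As in the discussion of rates in [11], all inputs have the same law and the same kernel. Thus $P_{\mathbf X}=P^{\otimes d}$, where the support of $P$ is a compact set $\mathcal X_1\subset\mathbb R$. From a continuous kernel $k$ on $\mathcal X_1$ one forms
$$k_0(x,x')=k(x,x')-\frac{\int k(x,\cdot)\,dP\int k(x',\cdot)\,dP}{\iint k\,dP\,dP}.$$
Its RKHS $\mathcal H_0$ consists of the $P$-centered functions in the RKHS of $k$. For $v\subset\{1,\dots,d\}$, let $\mathcal H_v=\mathcal H_0^{\otimes|v|}$, viewed as a space of functions of $\mathbf x_v$. These spaces are orthogonal in $\mathbb L^2(P_{\mathbf X})$. We write $\|\cdot\|_2$ for the norm of $\mathbb L^2(P^{\otimes r})$, whatever $r$.

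We assume throughout that
$$\dim\mathcal H_0\ge2\qquad\text{and}\qquad k_0(x,x)\le1\ \text{ for all }x. \tag{2}$$
The second condition says that the unit balls of the $\mathcal H_v$ are bounded in supremum norm, uniformly over all orders.

Let $k_0(x,x')=\sum_\ell\omega_\ell\zeta_\ell(x)\zeta_\ell(x')$ be the Mercer expansion, with $\omega_1\ge\omega_2\ge\dots>0$ and $(\zeta_\ell)$ orthonormal in $\mathbb L^2(P)$. By (2), $\sum_\ell\omega_\ell\le1$ and $\omega_1<1$. The embedding $J:\mathcal H_0\to\mathbb L^2(P)$ has norm $\sqrt{\omega_1}$. We set
$$r_n=\lceil\log n/\log(1/\omega_1)\rceil,\qquad\text{so that }\omega_1^{r_n}\le1/n .$$

The class of sparse functions is
$$\mathcal F_s=\Big\{f_0+\sum_{v\in S}f_v:\ |f_0|\le1,\ |S|\le s,\ \|f_v\|_{\mathcal H_v}\le1\Big\},$$
where $S$ is an unknown family of nonempty groups of arbitrary orders.

### 2.2. Designs and minimax risks

In a *sequential design*, $\mathbf X_i\in\mathcal X_1^d$ is a function of $Y_1,\dots,Y_{i-1}$ and of an auxiliary random variable, which the estimator may also use. Put
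$$R_n^*=\inf_{\text{design}}\ \inf_{\widehat m}\ \sup_{m\in\mathcal F_s}\mathbb E\|\widehat m-m\|_2^2 .$$

Let $Q$ be a law on $\mathcal X_1$. A *$Q$-design* is drawn before the experiment, and each of its points has law $Q^{\otimes d}$. The points may depend on each other in any way. Monte Carlo samples, Latin hypercube samples and pick-freeze schemes are all $P$-designs. We denote by $R_n^Q$ the same infimum restricted to $Q$-designs.

We call $Q$ *nondegenerate* if no nonzero element of $\mathcal H_0$ vanishes $Q$-almost everywhere. Otherwise $R_n^Q$ does not tend to zero.

## 3. Theoretical results: the optimal exponent

### 3.1. Notations and main theorem

Scalars are now complex. Let $\mathbb W_r$ be the space of finite sums $\psi(x,x')=\sum_jh_j(x)g_j(x')$ with $h_j\in\mathcal H_0^{\otimes r}$ and $g_j\in\mathbb L^2(P^{\otimes r})$. Define
$$I(\psi)=\sum_j\int h_jg_j\,dP^{\otimes r},\qquad |\psi|_0=\inf\sum_j\|h_j\|_{\mathcal H_0^{\otimes r}}\|g_j\|_2,$$
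the infimum being over all representations of $\psi$. Thus $|\psi|_0$ is the nuclear norm. Each class of designs has its own norm:
$$|\psi|_*=\sup_x\|\psi(x,\cdot)\|_2,\qquad |\psi|_Q^2=\int\|\psi(x,\cdot)\|_2^2\,Q^{\otimes r}(dx).$$
The symbol $\bullet$ stands for $*$ or for a nondegenerate $Q$.

A *path* is a bounded continuous map on the strip $0\le\operatorname{Re}z\le1$, analytic in the interior, with values in a finite-dimensional space. A path $\psi_z$ in $\mathbb W_1$ is *admissible* if
$$|\psi_{\mathrm iy}|_0\le1\quad\text{and}\quad|\psi_{1+\mathrm iy}|_\bullet\le1\qquad\text{for all real }y.$$
Set $\Lambda_\bullet(0)=\sqrt{\omega_1}$, and define
$$\Lambda_\bullet(\theta)=\sup_{\psi\text{ admissible}}|I(\psi_\theta)|\quad(0<\theta<1),\qquad \beta_\bullet=\sup\{\theta\in[0,1):\Lambda_\bullet(\theta)\le1\}. \tag{3}$$
These quantities involve one input variable only. Since $|\cdot|_Q\le|\cdot|_*$, we have $\Lambda_*\le\Lambda_Q$ and $\beta_*\ge\beta_Q$.

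**Theorem 3.1.** *Fix $s\ge1$ and $\sigma>0$.*

*(a) As $n\to\infty$, uniformly in $d\ge r_n$, we have $R_n^\bullet\ge n^{-\beta_\bullet-o(1)}$.*

*(b) Let $\bullet$ be $*$, or a law $Q$ such that $Q\ge cP$ for some $c>0$. There is a constant $C$ such that, for all $n\ge2$ and $d\ge1$,*
$$R_n^\bullet\le C\left(\frac{(\log n)^{2s+1}\log(d+1)}{n}\right)^{\beta_\bullet}.$$
*For $\bullet=*$, this bound is obtained with an i.i.d. sample from a finite mixture of laws with i.i.d. coordinates. For any nondegenerate $Q$, the bound with exponent $\beta_Q$ is obtained with an i.i.d. sample from $((1-\eta)Q+\eta P)^{\otimes d}$, where $\eta=1/(r_n+1)$.*

*In particular, $R_n^*=n^{-\beta_*+o(1)}$ and $R_n^P=n^{-\beta_P+o(1)}$ when $d\ge r_n$ and $\log d\le n^{o(1)}$.*

Some comments are in order.

- Choosing the points sequentially does not improve the exponent. Neither does knowing the active groups, since the lower bound uses one known group.
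- The condition $d\ge r_n$ is mild. With the Brownian kernel and the sample sizes $n\le200$ of the simulations in [11], $r_n\le3$, whereas $d=5$.
- Since $\sum_v(\|\widehat m_v\|_2-\|m_v\|_2)^2\le\|\widehat m-m\|_2^2$, the upper bound carries over to the variances that define the Sobol indices. The lower bound concerns the metamodel only.
- The sparsity $s$ is fixed, and we do not determine the factors $n^{o(1)}$. We make no claim on the computational cost of the estimator.

### 3.2. Rate of convergence for a given sampling law

Let $T_Q$ be the operator on $\mathcal H_0$ defined by $\langle T_Qf,f\rangle_{\mathcal H_0}=\int|f|^2dQ$. For nondegenerate $Q$, set
$$\Phi_Q(\theta)=\operatorname{tr}\Big[\big(T_Q^{-\theta/2}\,T_P\,T_Q^{-\theta/2}\big)^{1/\theta}\Big].$$
In infinite dimension, this means the supremum over $L$ of the same expression for the compressions to the first $L$ eigenvectors of $T_Q$. It is a trace of the sandwiched Rényi type (see Beigi [1] for the link with interpolation). We also set
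$$p=\inf\Big\{q>0:\sum_\ell\omega_\ell^q\le1\Big\}\in(0,1],\qquad\kappa_q(x)=\sum_\ell\omega_\ell^q\,\zeta_\ell(x)^2 .$$

**Proposition 3.2.** *For $0<\theta<1$, $\Lambda_Q(\theta)=\Phi_Q(\theta)^{\theta/2}$. In particular $\beta_P=1/(1+p)$.*

If $\omega_\ell\asymp\ell^{-2\alpha}$, then $p>1/(2\alpha)$. Hence $\beta_P$ is strictly smaller than the exponent $2\alpha/(2\alpha+1)$ obtained in [11] for each fixed group.

**Theorem 3.3.** *Assume that $Q=P$, or that $Q$ is nondegenerate and $\dim\mathcal H_0<\infty$. Put $\theta=\beta_Q$, and assume that $\Phi_Q(\theta')<\infty$ for some $\theta'\in(\theta,1)$. Then $\theta>0$, and the operator $N=(T_Q^{-\theta/2}T_PT_Q^{-\theta/2})^{1/\theta}$ has trace one. For real $y$, define*
$$w_y(x)=\big\|N^{1/2}T_Q^{(\mathrm iy-1)/2}k_0(x,\cdot)\big\|_{\mathcal H_0}^2,$$
*which for $Q=P$ means $w_y=\kappa_p$.*

*If $\beta_Q=\beta_*$, then $w_y=1$ $Q$-almost everywhere, for every $y$. The converse holds when the support of $Q$ is $\mathcal X_1$.*

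This is an analogue of the Kiefer–Wolfowitz theorem, with one condition for each real $y$.

**Corollary 3.4.** *Assume that $\sum_\ell\omega_\ell^q<\infty$ for some $q<p$. Then*
$$\beta_*=\beta_P\iff\kappa_p=1\quad P\text{-almost everywhere}.$$
*Otherwise $\int\sqrt{\kappa_q}\,dP\le1$ for some $q<p$. For such a $q$, the law $Q$ with $dQ/dP\propto\sqrt{\kappa_q}$ satisfies $\beta_Q\ge1/(1+q)>\beta_P$.*

The assumption holds if $\omega_\ell\asymp\ell^{-2\alpha}$, or if the eigenvalues decrease faster than every power. For a periodic stationary kernel and the uniform law, $\kappa_p$ is constant and Monte Carlo sampling has the optimal exponent.

## 4. Calculation of the design and of the estimator

The construction rests on a sampling formula that is valid for all orders at once.

**Lemma 4.1.** *Let $0<\theta<1$, $\lambda>\Lambda_\bullet(\theta)$, $t>0$ and $\bar r\in\mathbb N$. There are finitely many*

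- *weights $\mu_j>0$ with sum one,*
- *complex numbers $c_j$ with $|c_j|\le t^{\theta-1}$,*
- *laws $Q_j$ on $\mathcal X_1$, all equal to $Q$ if $\bullet=Q$,*
- *maps $u_j:\mathcal X_1\to\mathbb L^2(P)$ with $\int\|u_j\|_2^2\,dQ_j\le\lambda^2$,*

*such that the operators $U_jf=\int f(x)u_j(x)\,Q_j(dx)$, from $\mathcal H_0$ to $\mathbb L^2(P)$, satisfy*
$$\Big\|J^{\otimes r}-\sum_j\mu_jc_j\,U_j^{\otimes r}\Big\|\le t^\theta\lambda^r\qquad\text{for }0\le r\le\bar r. \tag{4}$$

Fix $0<\theta<\beta_\bullet$. By Lemma 7.3 below, $\Lambda_\bullet(\theta)<1$. Put
$$\eta=\frac1{r_n+1},\qquad B=\big\lceil\log_2\big(n(d+1)^{r_n+2s}\big)\big\rceil,$$
$$\Gamma=3\big(\sigma^2+(s+1)^2\big)(4/\eta)^{2s},\qquad t^2=\frac{\Gamma}{\lfloor n/B\rfloor}.$$
If $B>n$ or $t>1$, take $\widehat m=0$. Otherwise apply Lemma 4.1 with $\lambda=1$ and $\bar r=r_n$, and proceed as follows.

**1. Design.** Let $\widetilde Q_j=(1-\eta)Q_j+\eta P$. If $\bullet=Q$ and $Q\ge\eta P$, one may take $\widetilde Q_j=Q$ instead. Independently for each $i$, draw a label $j_i$ with probabilities $(\mu_j)$, and then draw $\mathbf X_i$ from $\widetilde Q_{j_i}^{\otimes d}$.

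**2. Weights.** Put
$$\rho_j=\frac{dP}{d\widetilde Q_j},\qquad \widetilde u_j=u_j\frac{dQ_j}{d\widetilde Q_j},\qquad u_j^\circ=\widetilde u_j-\rho_j\int u_j\,dQ_j .$$
For sets $v,A\subset\{1,\dots,d\}$, possibly empty, with $|v|\le r_n$ and $|A|\le2s$, define
$$W_{v,A}(j,\mathbf x)=c_j\prod_{a\in A\setminus v}\rho_j(x_a)\ \bigotimes_{a\in v}u_{j,a}(x_a)\ \in\mathbb L^2(P^{\otimes|v|}),$$
where $u_{j,a}=u_j^\circ$ if $a\in A$ and $u_{j,a}=\widetilde u_j$ otherwise. Set $M_{v,A}f=\mathbb E[f(\mathbf X_1)W_{v,A}(j_1,\mathbf X_1)]$.

The spaces $\mathcal H_v$ need not be orthogonal under this design. The role of $A$ is to separate $v$ from the other active groups.

**3. Selection.** Form $B$ disjoint blocks of $\lfloor n/B\rfloor$ observations, and average $Y_iW_{v,A}(j_i,\mathbf X_i)$ over each block. Call $f\in\mathcal F_s$ *compatible* if, for every pair $(v,A)$, more than half of these averages lie at distance less than $4t^\theta$ from $M_{v,A}f$. This is the median-of-means device of Nemirovski and Yudin [16].

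Fix a sequence that is dense in $\mathcal F_s$ for the supremum norm. The estimator $\widehat m$ is its first compatible element, or $0$ if there is none.

## 5. Examples

**A quadratic metamodel.** Let $P$ be uniform on $[-1,1]$, and take
$$\zeta_1(x)=\sqrt3\,x,\qquad\zeta_2(x)=\tfrac{\sqrt5}2(3x^2-1),\qquad\omega_1=\omega_2=\tfrac18 .$$
Then (2) holds, $p=1/3$ and $\beta_P=3/4$. If $Q$ is uniform on $\{-1,1\}$, then $T_Q=\operatorname{diag}(3/8,5/8)$ and
$$\Phi_Q(\theta)=8^{1-1/\theta}\big(\tfrac13+\tfrac15\big)<1\qquad\text{for all }\theta<1.$$
Hence $\beta_*=\beta_Q=1$. In the range of $d$ considered in Theorem 3.1, no estimator based on a Latin hypercube beats $n^{-3/4-o(1)}$. A slightly perturbed two-level design achieves $n^{-1+o(1)}$.

**The kernels of Huet and Taupin.**

**Proposition 5.1.** *Let $P$ be uniform on $[0,1]$, and let $k(x,x')$ be one of*
$$1+\min(x,x'),\qquad(1+2|x-x'|)\exp(-2|x-x'|),\qquad\exp(-(x-x')^2).$$
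*Then (2) holds and $\beta_*>\beta_P$. For the first kernel, moreover, $\beta_*<2/3$.*

For the Brownian kernel, therefore, a good design improves the exponent, but no design restores the univariate exponent $2/3$. The proposition does not quantify the gain, which may be small.

**The mixture is needed.**

**Proposition 5.2.** *Let $\mathcal X_1=\{1,2,3\}$ and*
$$P=(\tfrac12,\tfrac13,\tfrac16),\qquad\zeta_1=(1,-1,-1),\qquad\zeta_2=(0,1,-2),\qquad(\omega_1,\omega_2)=(\tfrac12,\tfrac18).$$
*Then (2) holds and $\beta_*>\sup_Q\beta_Q$, the supremum being over nondegenerate laws.*

## 6. Sketch of proof of Theorem 3.1

The difficulty of estimating a component of order $r$ is measured by
$$D_r(t)=\sup\{|I(\psi)|:\ \psi\in\mathbb W_r,\ |\psi|_0\le1,\ |\psi|_\bullet\le t\}. \tag{5}$$
Each $\psi$ in this set defines a prior on the unit ball of $\mathcal H_v$. The constraint on $|\psi|_\bullet$ bounds the information brought by one observation. This gives a lower bound of order $D_r(\sigma/\sqrt n)^2$.

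The function $D_r$ does not factorize over the coordinates, but paths do. The tensor power of an admissible path shows that $D_r(t)$ is not much smaller than $t^\theta\Lambda_\bullet(\theta)^r$ for some $t$. Supermultiplicativity then extends the resulting bound on $\sup_rD_r(t)$ to all small $t$.

For the upper bound, duality gives a path of operators $F_z$ with $F_\theta=J$, after truncation. These operators are bounded on the line $\operatorname{Re}z=0$. On the line $\operatorname{Re}z=1$, each is a weighted average of function values under some univariate law. We apply the Poisson formula to $t^{\theta-z}F_z^{\otimes r}$. The first line gives the bias, and the second gives a mixture of product designs.

## 7. Proofs

We use three classical facts.

**(F1)** For $0<\theta<1$ there is a probability $\varpi_\theta$ on the boundary of the strip such that $w_\theta=\int w_z\,\varpi_\theta(dz)$ for every path $w$. It has a positive density, with mass $1-\theta$ on $\operatorname{Re}z=0$ and mass $\theta$ on $\operatorname{Re}z=1$ [2, Section 4.3].

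**(F2)** Given norms $|\cdot|_0,|\cdot|_1$ on a finite-dimensional complex space, the interpolated norm of a vector is the infimum of $\max_{k\in\{0,1\}}\sup_y|w_{k+\mathrm iy}|_k$ over the paths $w$ that pass through it at $\theta$. The dual of this norm is the interpolated norm of the two dual norms [2, Corollary 4.5.2].

**(F3)** On matrices, the interpolated norm of the Schatten norms $S_1$ and $S_2$ is $S_{2/(2-\theta)}$, whose dual is $S_{2/\theta}$ [19, Sections 1–2].

For an operator $F:\mathcal H_0^{\otimes r}\to\mathbb L^2(P^{\otimes r})$ and $\psi=\sum_jh_j\otimes g_j$, write $[F,\psi]=\sum_j\int(Fh_j)g_j\,dP^{\otimes r}$. Then $I(\psi)=[J^{\otimes r},\psi]$ and $|[F,\psi]|\le\|F\|\,|\psi|_0$. If $Ff=\int f\,u\,dQ'$ for a law $Q'$, then
$$|[F,\psi]|\le\int\|u(x)\|_2\,\|\psi(x,\cdot)\|_2\,Q'(dx). \tag{6}$$
From (5), for $t\le1$ in the second inequality,
$$D_r(t)\le\omega_1^{r/2},\qquad D_1(t)\ge tD_1(1)>0 . \tag{7}$$

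### 7.1. Proof of Theorem 3.1

We need three lemmas, which are proved in Section 7.2 together with Lemma 4.1.

**Lemma 7.1.** *For $1\le r\le d$, $\ R_n^\bullet\ge D_r(\sigma/\sqrt n)^2/(\pi^2+1)$.*

**Lemma 7.2.** *For $0<\theta<1$, $t>0$ and $r\ge1$,*
$$D_r(t)\le2t^\theta\Lambda_\bullet(\theta)^r\qquad\text{and}\qquad\Lambda_\bullet(\theta)^r\le3\sum_{j\in\mathbb Z}2^{-j\theta}D_r(2^j).$$

**Lemma 7.3.** *The function $\log\Lambda_\bullet$ is convex on $[0,1)$. Consequently $\Lambda_\bullet<1$ on $[0,\beta_\bullet)$. Moreover, if $\Lambda_\bullet(\theta)<1$ and $\Lambda_\bullet(\theta')<\infty$ for some $\theta'>\theta$, then $\beta_\bullet>\theta$.*

*Lower bound.* Let $D(t)=\sup_{r\ge1}D_r(t)\le1$. Taking tensor products in (5) gives $D(tt')\ge D(t)D(t')$. The function $u\mapsto-\log_2D(2^{-u})$ is therefore subadditive on $(0,\infty)$, and it is nonnegative and nondecreasing. By Fekete's lemma, there is $\gamma\ge0$ such that
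$$D(t)=t^{\gamma+o(1)}\ \text{ as }t\to0,\qquad D(t)\le t^\gamma\ \text{ for }t\le1 .$$
By (7), $\gamma\le1$. For $0<\theta<\gamma$, Lemma 7.2 gives
$$\Lambda_\bullet(\theta)^r\le3\sum_j2^{-j\theta}\min(1,2^{j\gamma}).$$
The right side is finite and independent of $r$, so $\Lambda_\bullet(\theta)\le1$. Hence $\gamma\le\beta_\bullet$.

Take $t=\sigma/\sqrt n$. For $r>r_n$, (7) gives $D_r(t)\le n^{-1/2}\le CD_1(t)$. Thus $\max_{r\le r_n}D_r(t)\ge D(t)/C$ for some $C\geq 1$, and Lemma 7.1 proves (a).

*Upper bound.* We have $\|f\|_\infty\le s+1$ and $\|f\|_2^2\le s+1$ on $\mathcal F_s$. The bound is therefore trivial if $\beta_\bullet=0$, if $B>n$, if $t>1$, or if $n$ is bounded. In particular, when $Q\ge cP$ we may assume that $\eta\le c$ and take $\widetilde Q_j=Q$.

In all cases $\widetilde Q_j\ge(1-\eta)Q_j$ and $\widetilde Q_j\ge\eta P$. The second moments of $\rho_j$, $\|\widetilde u_j\|_2$ and $\|u_j^\circ\|_2$ under $\widetilde Q_j$ are thus at most $1/\eta$, $1/(1-\eta)$ and $4/\eta$. Since $(1-\eta)^{-r_n}\le3$, we obtain
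$$\mathbb E\|Y_1W_{v,A}(j_1,\mathbf X_1)\|_2^2\le\Gamma t^{2\theta-2}.$$

Each block average has mean $M_{v,A}m$ and mean squared deviation at most $t^{2\theta}$. It deviates by $4t^\theta$ or more with probability at most $1/16$. The probability that this happens for at least half of the blocks is at most $2^B16^{-B/2}=2^{-B}$. There are at most $(d+1)^{r_n+2s}$ pairs $(v,A)$, so $m$ is compatible with probability at least $1-1/n$.

Compatibility is an open condition for the supremum norm, so on this event $\widehat m$ is compatible too. Two majorities of blocks intersect. Hence $g=\widehat m-m$ satisfies
$$\|M_{v,A}g\|_2\le8t^\theta\qquad\text{for all }(v,A). \tag{8}$$

Let $h\in\mathcal H_0$. Since $\int h\,dP=0$, integration under $\widetilde Q_j$ against the three weights acts as follows:

- $\widetilde u_j$ and $u_j^\circ$ send $h$ to $U_jh$;
- $u_j^\circ$ sends the constant $1$ to $0$;
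- $\rho_j$ sends $h$ to $0$ and $1$ to $1$.

It follows, first for product functions and then by continuity, that
$$M_{v,A}=\sum_j\mu_jc_jU_j^{\otimes|v|}\ \text{ on }\mathcal H_v,\qquad M_{v,A}=0\ \text{ on }\mathcal H_w\ \text{ if }A\cap(v\triangle w)\ne\emptyset .$$
Here $\mathcal H_\emptyset$ is the space of constants.

The function $g$ has at most $2s+1$ components, counting the constant, and each has RKHS norm at most $2$. Let $g_v$ be one of them. If $|v|>r_n$, then $\|g_v\|_2^2\le4/n$. Otherwise, form $A$ by taking one element of $v\triangle w$ for each other component $w$. Then $M_{v,A}g=M_{v,A}g_v$, and (4) and (8) give $\|g_v\|_2\le10t^\theta$. By orthogonality,
$$\mathbb E\|\widehat m-m\|_2^2\le(2s+1)\Big(100\,t^{2\theta}+\frac4n\Big)+\frac{4(s+1)}n .$$
Finally $t^2\le C(\log n)^{2s+1}\log(d+1)/n$, and $t$ does not depend on $\theta$. Taking $\theta$ close enough to $\beta_\bullet$ proves (b). $\square$

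### 7.2. Proofs of the lemmas

**Proof of Lemma 4.1.** Let $E$ be the span of $\zeta_1,\dots,\zeta_L$ with the norm of $\mathcal H_0$, and let $G$ be the same span with the norm $\|\cdot\|_2$. Let $\Pi$ be the orthogonal projection of $\mathcal H_0$ onto $E$. By Mercer's theorem, $\|f-\Pi f\|_\infty\le\delta_L\|f\|_{\mathcal H_0}$ with $\delta_L\to0$. Choose $L$ such that
$$r\delta_L(1+t^{\theta-1}\lambda^r)\le\theta t^\theta\lambda^r\qquad\text{for }0\le r\le\bar r. \tag{9}$$

The bracket $[\cdot,\cdot]$ identifies the dual of $E\otimes G$ with the operators from $E$ to $G$. The dual norm of $|\cdot|_0$ is the operator norm.

An operator whose norm dual to $|\cdot|_\bullet$ is at most $\lambda$ has the form $f\mapsto\int fu\,dQ'$, for a law $Q'$ and a map $u$ with $\int\|u\|_2^2dQ'\le\lambda^2$. For $\bullet=Q$, this is the Riesz representation in $\mathbb L^2(Q;G)$, and $Q'=Q$. For $\bullet=*$, extend the linear form to $C(\mathcal X_1;G)$ by the Hahn–Banach theorem. It is then given by a $G$-valued measure of total variation at most $\lambda$, and we take for $Q'$ the normalized variation measure.

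By (3), the form $I=[J,\cdot]$ has norm less than $\lambda$ for the interpolated norm on $E\otimes G$. By (F2), there is a path $F_z$ with $F_\theta=J|_E$ such that $\|F_{\mathrm iy}\|\le\lambda$ and each $F_{1+\mathrm iy}$ has the form just described. By (F1),
$$(J|_E)^{\otimes r}=\int t^{\theta-z}F_z^{\otimes r}\,\varpi_\theta(dz).$$
The line $\operatorname{Re}z=0$ contributes an operator of norm at most $(1-\theta)t^\theta\lambda^r$.

On the other line, $(t^{\theta-z}F_z^{\otimes r})_{0\le r\le\bar r}$ is a bounded vector in a finite-dimensional space. Its mean under $\varpi_\theta/\theta$ is therefore a finite convex combination of its values, with weights $\mu_j$ at points $z_j$. Set $c_j=\theta t^{\theta-z_j}$, and let $(Q_j,u_j)$ represent $F_{z_j}$. Then
$$\Big\|(J\Pi)^{\otimes r}-\sum_j\mu_jc_j(U_j\Pi)^{\otimes r}\Big\|\le(1-\theta)t^\theta\lambda^r .$$
We have $\|J\|\le1$, $\|U_j\|\le\lambda$, $\|J-J\Pi\|\le\delta_L$ and $\|U_j-U_j\Pi\|\le\lambda\delta_L$. Removing $\Pi$ one factor at a time thus costs at most the left side of (9). This proves (4). $\square$

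**Proof of Lemma 7.1.** We use the argument of the van Trees inequality [9]. Let $\psi$ satisfy the constraints in (5) with $t=\sigma/\sqrt n$. After multiplying by a phase and taking the real part, we may assume that $\psi$ is real and $I(\psi)\ge0$.

Write its singular value decomposition as $\psi=\sum_j\tau_jh_j\otimes g_j$. The $h_j$ are orthonormal in $\mathcal H_0^{\otimes r}$, the $g_j$ are orthonormal in $\mathbb L^2(P^{\otimes r})$, and
$$\sum_j\tau_j\le1,\qquad\sum_j\tau_j^2h_j(x)^2=\|\psi(x,\cdot)\|_2^2 .$$

View these as functions of the first $r$ inputs. Let the $\xi_j$ be independent with density $\cos^2(\pi\xi/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Then $m_\xi=\sum_j\xi_j\sqrt{\tau_j}\,h_j$ belongs to $\mathcal F_s$.

Let $\mathsf S_j$ be the derivative in $\xi_j$ of the joint log-density of $(\xi,Y_1,\dots,Y_n)$, given the auxiliary variable. It is the prior score plus the martingale sum $\sigma^{-1}\sqrt{\tau_j}\sum_i\varepsilon_ih_j(\mathbf X_i)$. For a design in the class $\bullet$, we get
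$$\sum_j\tau_j\,\mathbb E\mathsf S_j^2\le\pi^2+\sigma^{-2}\sum_i\mathbb E\|\psi(\mathbf X_i,\cdot)\|_2^2\le\pi^2+1 .$$

We may assume that $\widehat m$ is bounded in $\mathbb L^2(P_{\mathbf X})$, by projecting it on a ball that contains $\mathcal F_s$. Integration by parts in $\xi_j$ then gives
$$\mathbb E\big[\langle\widehat m-m_\xi,g_j\rangle_2\,\mathsf S_j\big]=\sqrt{\tau_j}\,\langle h_j,g_j\rangle_2 .$$
Multiply by $\sqrt{\tau_j}$ and sum over $j$. The Cauchy–Schwarz and Bessel inequalities yield $I(\psi)^2\le(\pi^2+1)\,\mathbb E\|\widehat m-m_\xi\|_2^2$. $\square$

**Proof of Lemma 7.2.** Let $\lambda>\Lambda_\bullet(\theta)$. By (4), (6) and the Cauchy–Schwarz inequality,
$$|I(\psi)|\le t^\theta\lambda^r|\psi|_0+t^{\theta-1}\lambda^r|\psi|_\bullet\qquad\text{for }\psi\in\mathbb W_r .$$
This gives the first inequality.

For the second, we follow the fundamental lemma of interpolation theory [2, Lemma 3.3.2]. Let $\psi_z$ be admissible and $\Psi=\psi_\theta^{\otimes r}$. Applying (F1) to $2^{j(z-\theta)}\psi_z^{\otimes r}$ gives $\Psi=\Psi_j^0+\Psi_j^1$ with
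$$|\Psi_j^0|_0\le2^{-j\theta},\qquad|\Psi_j^1|_\bullet\le2^{j(1-\theta)} .$$
Put $\Delta_j=\Psi_j^0-\Psi_{j+1}^0=\Psi_{j+1}^1-\Psi_j^1$. Then $|\Delta_j|_0\le3\cdot2^{-j\theta}$ and $|\Delta_j|_\bullet\le3\cdot2^{-j\theta}2^j$, so that $|I(\Delta_j)|\le3\cdot2^{-j\theta}D_r(2^j)$.

All these elements lie in one finite-dimensional space. In it, $\Psi_j^0\to0$ as $j\to+\infty$ and $\Psi_j^1\to0$ as $j\to-\infty$. Hence $\Psi=\sum_j\Delta_j$. Since $I(\Psi)=I(\psi_\theta)^r$, the result follows. $\square$

**Proof of Lemma 7.3.** Let $\theta=(1-a)\theta_0+a\theta_1$ with $0\le\theta_0<\theta_1<1$ and $0<a<1$. We may assume that both $\Lambda_\bullet(\theta_k)$ are finite. By Lemma 7.2, and by (7) if $\theta_0=0$,
$$D_r(t)\le2\min_{k\in\{0,1\}}t^{\theta_k}\Lambda_\bullet(\theta_k)^r .$$
Insert this in the series of Lemma 7.2, and split the series where the two bounds cross. Both parts are geometric, and we obtain
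$$\Lambda_\bullet(\theta)^r\le C\big(\Lambda_\bullet(\theta_0)^{1-a}\Lambda_\bullet(\theta_1)^a\big)^r$$
with $C$ independent of $r$. Letting $r\to\infty$ proves convexity. The other assertions follow, since $\Lambda_\bullet(0)<1$. $\square$

### 7.3. Rate of convergence

Let $(e_j)$ be a real orthonormal basis of $\mathcal H_0$ made of eigenvectors of $T_Q$, with eigenvalues $b_j\in(0,1]$. The functions $\phi_j=e_j/\sqrt{b_j}$ are orthonormal in $\mathbb L^2(Q)$. For $Q=P$ we take $b_j=\omega_j$ and $\phi_j=\zeta_j$.

**Proof of Proposition 3.2.** Let $\Pi_L$ be the projection onto the span $E_L$ of $e_1,\dots,e_L$. Applied to the first variable of $\psi$, it contracts both $|\cdot|_0$ and $|\cdot|_Q$, and $I(\Pi_L\psi)\to I(\psi)$. Projecting the second variable onto $JE_L$ then contracts both norms and leaves $I$ unchanged. In (3) we may thus restrict to paths in $E_L\otimes JE_L$, and take the supremum over $L$.

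Write such a $\psi$ as a matrix in orthonormal bases, with rows indexed by the $e_j$. Then $|\psi|_0=\|\psi\|_{S_1}$ and $|\psi|_Q=\|\operatorname{diag}(b_j^{1/2})\psi\|_{S_2}$. Multiplying row $j$ by $b_j^{z/2}$ maps the admissible paths bijectively onto the paths bounded by one in $S_1$ on $\operatorname{Re}z=0$ and in $S_2$ on $\operatorname{Re}z=1$. By (F3), the supremum of $|I(\psi_\theta)|$ is $\|JT_Q^{-\theta/2}\Pi_L\|_{S_{2/\theta}}$.

Since $J^*J=T_P$, the formula follows. For $Q=P$ we have $\Phi_P(\theta)=\sum_\ell\omega_\ell^{1/\theta-1}$, whence $\beta_P=1/(1+p)$. $\square$

**Proof of Theorem 3.3.** By Lemma 7.3, $\theta>0$ and $\Lambda_Q$ is continuous at $\theta$. Hence $\Lambda_Q(\theta)=1$, that is, $\operatorname{tr}N=1$. We have the polar decomposition
$$JT_Q^{-\theta/2}=VN^{\theta/2},$$
where $V$ is a real isometry from $\mathcal H_0$ into $\mathbb L^2(P)$. For $Q=P$, $N=T_P^p$ and $Ve_j=\zeta_j$.

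*Necessity.* The operators $F_z=VN^{z/2}T_Q^{z/2}$ are contractions. They are strongly continuous on the strip and analytic inside, and $F_\theta=J$. For $z=1+\mathrm iy$, we have $F_zf=\int fu_y\,dQ$, where
$$u_y(x)=\sum_jb_j^{\mathrm iy/2}\phi_j(x)\,VN^{z/2}e_j,\qquad\|u_y(x)\|_2^2=w_y(x),\qquad\int w_y\,dQ=1 .$$
Let $\psi_z$ be admissible for $*$. Applying (F1) and (6) to $[F_z,\psi_z]$ gives
$$\Lambda_*(\theta)\le1-\theta+\int_{\operatorname{Re}z=1}\Big(\int\sqrt{w_{\operatorname{Im}z}}\,dQ\Big)\varpi_\theta(dz).$$
The inner integral is at most one, with equality only if $w_y=1$ $Q$-almost everywhere. It is continuous in $y$ in finite dimension, and constant for $Q=P$. If equality fails for some $y$, then $\Lambda_*(\theta)<1$. As $\Lambda_*(\theta')\le\Lambda_Q(\theta')<\infty$, Lemma 7.3 gives $\beta_*>\theta$.

*Sufficiency.* Consider the path
$$\psi_z=\sum_{j\le L}b_j^{-z/2}\,e_j\otimes VN^{1-z/2}e_j,$$
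where $L=\dim\mathcal H_0$ if this is finite, and $L$ is arbitrary otherwise. We have $|\psi_{\mathrm iy}|_0\le\operatorname{tr}N=1$.

The function $\|\psi_{1+\mathrm iy}(x,\cdot)\|_2^2$ equals $w_{-y}(x)$ in the first case, and is a partial sum of $\kappa_p(x)$ in the second. It is continuous and at most one $Q$-almost everywhere, hence everywhere. So the path is admissible for $*$.

Finally $I(\psi_\theta)=\sum_{j\le L}\langle Ne_j,e_j\rangle$, which equals or tends to one. Thus $\Lambda_*(\theta)\ge1$, and $\beta_*\le\theta$ by Lemma 7.3. $\square$

**Proof of Corollary 3.4.** The equivalence is Theorem 3.3 with $Q=P$. If $\kappa_p$ is not almost everywhere one, then $\int\sqrt{\kappa_p}\,dP<1$. By dominated convergence, $Z=\int\sqrt{\kappa_q}\,dP\le1$ for some $q<p$. The law $Q=Z^{-1}\sqrt{\kappa_q}\,P$ is nondegenerate, because all elements of $\mathcal H_0$ vanish where $\kappa_q$ does.

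The contractions $F_z=VT_P^{z(1+q)/2}$ satisfy $F_{1/(1+q)}=J$. For $\operatorname{Re}z=1$, we have $F_zf=\int fu\,dP$ with $\|u(x)\|_2^2=\kappa_q(x)$. By (6), $|[F_z,\psi]|\le Z|\psi|_Q$ on this line. Then (F1) gives $\Lambda_Q(1/(1+q))\le1$. $\square$

### 7.4. Proofs for the examples

**Proof of Proposition 5.1.** The first two kernels have the Sobolev spaces $H^1$ and $H^2$ as RKHS, so that $\omega_\ell\asymp\ell^{-2}$ and $\omega_\ell\asymp\ell^{-4}$. The third RKHS embeds in every Sobolev space, so its eigenvalues decrease faster than every power. By Corollary 3.4, it suffices to check (2) and to show that $\kappa_p(1)>1$. Indeed, a partial sum of $\kappa_p$ then exceeds one near $x=1$.

*Brownian kernel.* The squared norm is $f(0)^2+\int f'^2$. A centered $f$ vanishes somewhere, so $\|f\|_\infty\le\|f'\|_2$ and (2) holds.

An eigenfunction with eigenvalue $\nu^{-2}$ is a centered $f$ such that $f''+\nu^2f$ is constant, $f'(1)=0$ and $f'(0)=f(0)$. Up to a factor,
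$$f(x)=\cos(\nu(1-x))-a,\qquad a=\frac{\sin\nu}\nu=\frac{\cos\nu}{1+\nu^2}.$$
The last equation has no root in $(0,\pi]$, so $|a|<0.1$. Also $\int f^2=\frac12+\frac12a\cos\nu-a^2\in[0.5,\,0.55]$. For every $\ell$ we get
$$\zeta_\ell(1)^2\ge0.81/0.55>1.4,\qquad\|\zeta_\ell\|_\infty^2\le3 .$$
Since $\sum_\ell\omega_\ell^p=1$, this gives $\kappa_p(1)>1$.

As $\sum_\ell\omega_\ell^{1/2}=\infty$, we can choose $q>1/2$ and $L$ with $Z=\sum_{\ell\le L}\omega_\ell^q\ge3$. The path
$$\psi_z=Z^{-1}(Z/3)^{z/2}\sum_{\ell\le L}\omega_\ell^{\,q+1/2-z(1+q)/2}\,\zeta_\ell\otimes\zeta_\ell$$
is admissible for $*$. At $\theta=1/(1+q)$ it satisfies $I(\psi_\theta)=(Z/3)^{\theta/2}\ge1$. By Lemma 7.3, $\beta_*\le1/(1+q)<2/3$.

*Matérn and Gaussian kernels.* Write $k(x,x')=K(x-x')$. Then $k_0(x,x)\le K(0)=1$, so (2) holds. We first show that $p\le1/2$.

The Fourier transforms of $K$ are $32/(4+\xi^2)^2$ and $\sqrt\pi\exp(-\xi^2/4)$. Both are at most $32\xi^{-4}$, so $\|f''\|_2^2\le32$ on the unit ball of $\mathcal H_0$. For $f$ in this ball, write $f'=a_0+\sum_{j\ge1}a_j\sqrt2\cos(\pi jx)$. Then
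$$|a_0|=|f(1)-f(0)|\le\sqrt{2-2K(1)}\le1.13,\qquad|a_j|\le\frac{\sqrt{32}}{\pi j},$$
the second bound by integration by parts.

Integrating the series and centering each term expresses $J$ as a sum of operators of rank one. The centered version of $\sqrt2\sin(\pi jx)$ has norm at most one, and norm $\sqrt{1-8/\pi^2}\le0.44$ for $j=1$. The nuclear norm of $J$ therefore satisfies
$$\sum_\ell\sqrt{\omega_\ell}\le\frac{1.13}{\sqrt{12}}+\frac{\sqrt{32}}{\pi^2}\Big(0.44+\frac{\pi^2}6-1\Big)<0.95 .$$
Hence $p\le1/2$ and $\kappa_p\ge\kappa_{1/2}$.

The eigenfunctions may be taken even or odd about $1/2$. The corresponding parts of $k_0$ are $k^\pm(x,x')=\frac12(k_0(x,x')\pm k_0(x,1-x'))$. Each eigenvalue of $k^\pm$ is at most its trace $\tau^\pm$, so
$$\kappa_{1/2}(1)\ge\frac{k^-(1,1)}{\sqrt{\tau^-}}+\frac{k^+(1,1)}{\sqrt{\tau^+}}. \tag{10}$$
Put $a=\int_0^1K$ and $c=\iint k$. Direct calculation, with Jensen's inequality for the last bound, gives
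$$k^-(1,1)=\frac{1-K(1)}2,\qquad\tau^-=\frac{1-a}2,$$
$$k^+(1,1)=\frac{1+K(1)}2-\frac{a^2}c,\qquad\tau^+\le\frac{1+a}2-c .$$

| Kernel | $K(1)$ | $a$ | $c$ | First term of (10) | Second term of (10) |
|---|---|---|---|---|---|
| Matérn | $3\mathrm e^{-2}$ | $1-2\mathrm e^{-2}$ | $(1+5\mathrm e^{-2})/2$ | $>0.80$ | $>0.42$ |
| Gaussian | $\mathrm e^{-1}$ | $0.746824\ldots$ | $2a-1+\mathrm e^{-1}$ | $>0.88$ | $>0.33$ |

In both cases $\kappa_p(1)>1.2$. $\square$

**Proof of Proposition 5.2.** The diagonal values of $k_0$ are $1/2$, $5/8$ and $1$, so (2) holds. Its off-diagonal values are $-1/2$, $-1/2$ and $1/4$. No two of the vectors $k_0(x,\cdot)$ are orthogonal or collinear. In particular, $Q$ is nondegenerate exactly when its support has at least two points.

We first show that $\sup_Q\beta_Q$ is attained and is less than one. Since $\Phi_Q(\theta)\ge\omega_2^{1/\theta}\operatorname{tr}T_Q^{-1}$, the set
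$$\{(Q,\theta):\ Q\text{ nondegenerate},\ 1/2\le\theta\le1,\ \Phi_Q(\theta)\le1\}$$
is compact. It contains $(P,1/2)$. It contains no point with $\theta=1$, because
$$\Phi_Q(1)=\operatorname{tr}(T_PT_Q^{-1})\ge\sum_{\ell=1}^2\Big(\int\zeta_\ell^2\,dQ\Big)^{-1}\ge\frac54 .$$

Let $Q$ be a maximizer and $\theta=\beta_Q<1$. Suppose that $\beta_*=\theta$. By Theorem 3.3, on the support of $Q$ and for all real $y$,
$$w_y=N_{11}\phi_1^2+N_{22}\phi_2^2+2N_{12}\cos\Big(\frac y2\log\frac{b_1}{b_2}\Big)\phi_1\phi_2=1,$$
where $N_{jk}=\langle Ne_j,e_k\rangle$.

Suppose first that $N$ and $T_Q$ do not commute. Then $b_1\ne b_2$ and $N_{12}\ne0$, so $\phi_1\phi_2=0$ on the support. For each $x$ in the support, $k_0(x,\cdot)$ is thus proportional to $e_1$ or to $e_2$. Two of these vectors would be orthogonal or collinear, which is impossible.

Hence $N$ and $T_Q$ commute, and both commute with $T_P=T_Q^{\theta/2}N^\theta T_Q^{\theta/2}$. As $\omega_1\ne\omega_2$, both are diagonal in the basis $(\zeta_1,\zeta_2)$. It follows that $w_0=c_1\zeta_1^2+c_2\zeta_2^2$ with $c_2>0$. Since $\zeta_1^2=(1,1,1)$ and $\zeta_2^2=(0,1,4)$, this function takes three distinct values and cannot equal one at two points. This contradiction proves that $\beta_*>\theta$. $\square$

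## References

1. S. Beigi. Sandwiched Rényi divergence satisfies data processing inequality. *J. Math. Phys.* 54, 2013.
2. J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction.* Springer, 1976. The duality theorem (F2) is due to Calderón [10].
3. R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. *Advances in Neural Information Processing Systems* 18, 2005.
4. A. Cohen and G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Comput. Math.* 3, 2017.
5. D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 1994.
6. N. Durrande, D. Ginsbourger, O. Roustant and L. Carraro. ANOVA kernels and RKHS of zero mean functions for model-based sensitivity analysis. *J. Multivariate Anal.* 115, 2013.
7. S. Efromovich. Optimal sequential design in a controlled non-parametric regression. *Scand. J. Statist.* 35, 2008.
8. G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23, 1952.
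9. R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
10. A. P. Calderón. Intermediate spaces and interpolation, the complex method. *Studia Math.* 24, 1964.
11. S. Huet and M.-L. Taupin. Metamodel construction for sensitivity analysis. *ESAIM Proc. Surveys* 60, 2017.
12. H. Kamari, S. Huet and M.-L. Taupin. Risk upper bounds for RKHS ridge group sparse estimator in the regression model with non-Gaussian and non-bounded error. arXiv:2009.11646.
13. J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.
14. S.-B. Li, H. Qiu and X. Zhang. Strong converse exponents of quantum soft covering and privacy amplification. arXiv:2608.16452.
15. Y. Lin. Tensor product space ANOVA models. *Ann. Statist.* 28, 2000.
16. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
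17. E. Novak and H. Woźniakowski. *Tractability of Multivariate Problems, Volume I.* European Mathematical Society, 2008.
18. R. Pathak, M. J. Wainwright and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.* 52, 2024.
19. G. Pisier and Q. Xu. Non-commutative $L^p$-spaces. In *Handbook of the Geometry of Banach Spaces, Volume 2.* North-Holland, 2003.
20. G. Raskutti, M. J. Wainwright and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* 13, 2012.
21. R. Schwabe. *Optimum Designs for Multi-Factor Models.* Springer, 1996.
22. Z. Tan and C.-H. Zhang. Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.* 47, 2019.
23. L. Plaskota and P. Siedlecki. Worst case tractability of linear problems in the presence of noise: linear information. arXiv:2303.16328.
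24. *Rényi quantum conditional mutual information.* arXiv:2612.34883, Section 7.
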